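\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm, top=2cm, right=2cm, bottom=2cm]{geometry}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bz}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\fdd}{\stackrel{f.d.d.}{\longrightarrow}}
\newcommand{\cto}{\rightsquigarrow}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\Mp}{\ensuremath{(\mathrm{M}_+)}}
\newcommand{\Mz}{\ensuremath{(\mathrm{M}_0)}}
\newcommand{\Mn}{\ensuremath{(\mathrm{M}_-)}}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Linear processes with tapered innovations:\\
intermediate tapering and the limits for all power-law filters
\footnotetext[0]{\textit{MSC subject classifications}. Primary 60F05,
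secondary 60F17, 60G22, 60G52.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the partial sum process of $n$ values of a linear process with filter
$a_j\sim j^{-\beta}$, $\beta>1/2$. The innovations are centered Pareto-type
variables with exponent $0<\alpha<2$, tapered at a level $b_n\to\infty$. For
all such $\alpha$, $\beta$ and $b_n$ we find the limit of the
finite-dimensional distributions, after an explicit centering and, if $b_n$
is irregular, along subsequences. For intermediate tapering,
$nb_n^{-\alpha}\to\lambda\in(0,\infty)$, which was left open by Paulauskas, the
limit is a L\'evy or fractional L\'evy process, unless $\sum a_j=0$ and
$\beta\ge1+1/\alpha$. For soft tapering and $\alpha\beta\le1$ the limit is a
random straight line with a $1/\beta$-stable slope, except that under zero
memory this line competes with an $\alpha$-stable L\'evy motion. Strongly
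negative memory leads to limits built from independent variables. For hard
tapering, $\sum a_j=0$ and $1<\beta<3/2$, we also give a necessary and
sufficient condition for convergence to fractional Brownian motion in
$D[0,1]$.
\end{abstract}

\section{Introduction and formulation of the results}

A power law seen in data often holds only up to some level, beyond which the
tail becomes light. Seismic moments are a standard example \cite{Kagan}.
Chakrabarty and Samorodnitsky \cite{CS} studied sums of independent variables
of this kind when the level grows with the sample size, and Paulauskas
\cite{P1} carried the question over to linear processes. His tapered Pareto
variable $\zeta(b)\ge1$ is defined by
\begin{equation}\label{TP}
\PP\{\zeta(b)>x\}=x^{-\alpha}\quad(1\le x\le b),\qquad
\PP\{\zeta(b)>x\}=b^{-\alpha}e^{b-x}\quad(x>b),
\end{equation}
where $0<\alpha<2$. Given $b_n\to\infty$, let $\zeta^{(n)}_j$, $j\in\bz$, be
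independent copies of $\zeta(b_n)$, and let
$\xi_j^{(n)}=\zeta_j^{(n)}-E\zeta_j^{(n)}$. For a real square summable filter
$\{a_j\}$ and a normalizing sequence $A_n$ put
\[
X_k^{(n)}=\sum_{j=0}^\infty a_j\xi^{(n)}_{k-j},\qquad
S_n(t)=\sum_{k=1}^{[nt]}X_k^{(n)},\qquad Z_n(t)=A_n^{-1}S_n(t),
\qquad 0\le t\le1 .
\]
The number $m_n=b_n^\alpha$ is the mean waiting time between innovations that
reach the taper. The tapering is called \emph{hard}, \emph{intermediate} or
\emph{soft} if $n/m_n$ tends to $\infty$, to some $\lambda\in(0,\infty)$, or to
$0$, respectively. For $b_n=n^\gamma$ these are the cases $\gamma<1/\alpha$,
$\gamma=1/\alpha$ and $\gamma>1/\alpha$.

For $a_j\sim j^{-\beta}$ and $b_n=n^\gamma$, the two theorems of \cite{P1} give
Gaussian limits for small $\gamma$ and $\alpha$-stable limits for large
$\gamma$, in general with a gap between the two ranges. They were corrected and
improved in \cite{PE,P2,P3}. According to the account in the later papers
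\cite{P4,P5}, where the filter is tapered too, the result of this work
(\cite[Theorem 3]{P3}) is a Gaussian limit for hard tapering and a stable limit
for soft tapering. Both \cite{P4} and \cite{P5} state the intermediate case as
an open problem. For independent summands that case is treated in \cite{CS},
see also \cite{CM}. Gaussian limits for certain nonstationary linear processes
with truncated innovations are obtained in \cite{BM}.

Three more questions arise from \cite{P1}. The stable theorem there assumes
$\alpha\beta>1$, so that the linear process with untapered innovations exists,
whereas $X^{(n)}_k$ exists for every $\beta>1/2$. Strongly negative memory is
set aside. Convergence in $D[0,1]$ is left for future work. We solve the
intermediate problem and answer the first two of these questions, which
completes the list of finite-dimensional limits. We answer the third for
positive memory and for the limits that are fractional Brownian motions.

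The exact form (\ref{TP}) will not matter. Throughout, $0<\alpha<2$, and
$\zeta(b)$, $b\ge2$, is any family of non-negative random variables with the
following properties.
\begin{itemize}
\item[(T1)] $\PP\{\zeta(b)>x\}\le Cx^{-\alpha}e^{-x/b}$ for all $x>0$, $b\ge2$.
\item[(T2)] $x^\alpha\PP\{\zeta(b)>x\}\to1$ as $x\to\infty$ and $b/x\to\infty$.
\item[(T3)] As $b\to\infty$, $\zeta(b)$ converges in distribution to a random
variable $\theta$, and $b^\alpha\PP\{\zeta(b)>bx\}\to\nu((x,\infty))$ for almost
all $x>0$, where $\nu$ is a measure on $(0,\infty)$.
\end{itemize}
These conditions give $\nu((x,\infty))\le Cx^{-\alpha}e^{-x}$ and
$x^\alpha\nu((x,\infty))\to1$ as $x\downarrow0$. Hence
\[
c_p:=\int_0^\infty x^p\,\nu(dx)\in(0,\infty)\qquad\text{for } p>\alpha .
\]
For (\ref{TP}) we have
$\nu(dx)=\alpha x^{-\alpha-1}\ind{(0,1)}(x)\,dx+\delta_1(dx)$ and
$c_p=p/(p-\alpha)$. The conditions also hold for the truncated Pareto law of
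\cite{Aban}, with $\nu((x,\infty))=(x^{-\alpha}-1)_+$, and for the law
\begin{equation}\label{KS}
\PP\{\zeta(b)>x\}=x^{-\alpha}e^{(1-x)/b},\qquad x\ge1,
\end{equation}
of \cite{Kagan}, with $\nu((x,\infty))=x^{-\alpha}e^{-x}$.

Let $G(i)=a_0+\dots+a_i$ for $i\ge0$, and $a_i=G(i)=0$ for $i<0$. Put
\[
d_j(N)=G(N-j)-G(-j),\qquad D_N^2=\sum_{j\in\bz}d_j(N)^2,
\]
so that $S_n(t)=\sum_jd_j([nt])\xi_j^{(n)}$. We write $\fdd$ for convergence of
finite-dimensional distributions and $B_H$ for standard fractional Brownian
motion. Under hard tapering nothing has to be assumed about the individual
coefficients. The condition used by Davydov \cite{Davydov} for a fixed
innovation law is enough.

\begin{teo}\label{thm1}
Let $\{a_j\}$ be any square summable filter for which $D_n$ is regularly
varying with index $H\in(0,1)$. If the tapering is hard and
$A_n^2={\rm Var}\,S_n(1)\sim c_2b_n^{2-\alpha}D_n^2$, then $Z_n\fdd B_H$.
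\end{teo}

In all the other results we assume that
\begin{equation}\label{filter}
a_j\sim j^{-\beta},\qquad\beta>1/2,
\end{equation}
and we write $a=\sum_ja_j$ when $\beta>1$. Each such filter belongs to exactly
one of three classes:
\begin{itemize}
\item[\Mp] positive memory: $\beta<1$;
\item[\Mz] zero memory: $\beta>1$ and $a\ne0$, or $\beta=1$;
\item[\Mn] negative or strongly negative memory: $\beta>1$ and $a=0$.
\end{itemize}
In the cases \Mp\ and \Mn\ put
\[
\rho_n=n^{1-\beta},\qquad
g_t(s)=\frac{(t-s)_+^{1-\beta}-(-s)_+^{1-\beta}}{1-\beta},
\]
where $x_+^{1-\beta}=0$ for $x\le0$. In the case \Mz\ put $\rho_n=1$,
$g_t=a\ind{(0,t]}$ if $\beta>1$, and $\rho_n=\ln n$, $g_t=\ind{(0,t]}$ if
$\beta=1$.

\begin{remark}\label{rem1}
In the cases \Mp, \Mz, and \Mn\ with $\beta<3/2$, Proposition \ref{weights}(a)
below gives $D_n^2\sim n\rho_n^2\int g_1^2$. So Theorem \ref{thm1} applies,
with $H=1/2$ in the case \Mz\ and $H=3/2-\beta$ otherwise. For these filters
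($\beta\neq1$) and the taper (\ref{TP}) with $b_n=n^\gamma$ we claim no
novelty, see \cite{P2,P3}. The term $\gamma(2-\alpha)/2$ that appears in $H$ in
\cite{P1} belongs to the exponent of $A_n$ only, and not to the Hurst index of
the limit.
\end{remark}

We now introduce the non-Gaussian limits. Let $\tau(x)=\max(-1,\min(x,1))$,
applied to vectors coordinatewise. For $u,v,y\in\bbr^h$ and a L\'evy measure
$\mu$ on $(0,\infty)$ put
\begin{equation}\label{Psi}
F(y)=e^{\ii\langle u,y\rangle}-1-\ii\langle u,\tau(y)\rangle,\qquad
\Psi_\mu(v)=\int_0^\infty F(xv)\,\mu(dx).
\end{equation}
For functions $f$ with $\iint\min(1,x^2f(s)^2)\,\mu(dx)\,ds<\infty$, let
$I_\mu(f)$ be the Poisson integrals with joint characteristic functions
\[
E\exp\Big\{\ii\sum_{l=1}^hu_lI_\mu(f_l)\Big\}
=\exp\int_\bbr\Psi_\mu\big(f_1(s),\dots,f_h(s)\big)\,ds .
\]
Let $L$ be a two-sided L\'evy process with L\'evy measure $\mu$ and no Gaussian
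part. Whenever $\int f\,dL$ exists, it can be identified with $I_\mu(f)$ up to
an additive constant. For $0<p<2$ let $\pi_p(dx)=px^{-p-1}dx$. Then
$U_p=I_{\pi_p}(\ind{(0,1]})$ is a totally skewed $p$-stable variable.

We write $Z_n\cto Y$ if $Z_n+\kappa_n\fdd Y$ for some non-random functions
$\kappa_n$. Proposition \ref{centering} gives $\kappa_n$ explicitly and shows
that it can be dropped in many cases, in particular whenever $\alpha>1$.

\begin{teo}\label{thm2}
Assume (\ref{filter}), with $\beta<1+1/\alpha$ in the case \Mn. If
$n/m_n\to\lambda\in(0,\infty)$ and $A_n=\rho_nb_n$, then
\[
Z_n(t)\cto I_{\lambda\nu}(g_t).
\]
\end{teo}

\begin{remark}\label{rem2}
For the filters of Remark \ref{rem1} the statement, together with Proposition
\ref{centering}(b), reads $Z_n(t)\fdd\int g_t\,dL$, where $L$ is the centered
L\'evy process with L\'evy measure $\lambda\nu$. This limit has finite variance
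and no Gaussian component, so it is neither Gaussian nor stable. It is a
multiple of $L$ in the case \Mz, and a fractional L\'evy process
\cite{BCI,Marquardt} otherwise.
\end{remark}

Under soft tapering two scales appear. The innovations with $|j|\le n$
contribute on the scale $Q_n=\rho_nn^{1/\alpha}$. If $\alpha\beta\le1$, those in
the remote past contribute on the scale
\[
R_n=c_{1/\beta}^{\beta}\,n\,b_n^{1-\alpha\beta}\quad(\alpha\beta<1),\qquad
R_n=n\big(\ln(m_n/n)\big)^{\beta}\quad(\alpha\beta=1).
\]

\begin{teo}\label{thm3}
Assume (\ref{filter}), with $\beta<1+1/\alpha$ in the case \Mn, and let the
tapering be soft.

(i) If $\alpha\beta>1$ and $A_n=Q_n$, then $Z_n(t)\cto I_{\pi_\alpha}(g_t)$.

(ii) If $\alpha\beta\le1$, \Mp\ or \Mn\ holds, and $A_n=R_n$, then
$Z_n(t)\cto t\,U_{1/\beta}$.

(iii) If $\alpha\beta\le1$, \Mz\ holds, $A_n=Q_n+R_n$, and
$Q_n/A_n\to q\in[0,1]$, then
\[
Z_n(t)\cto q\,I_{\pi_\alpha}(g_t)+(1-q)\,t\,U_{1/\beta},
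\]
where the two summands are independent.
\end{teo}

\begin{remark}\label{rem3}
Part (i) is the stable theorem of \cite{P1,P3}, here for general tapers and
sequences $b_n$, and with $\alpha=1$ and $\beta=1$ allowed. Parts (ii) and (iii)
show that soft tapering need not give an $\alpha$-stable limit: the index
$1/\beta$ of the slope comes from the filter. They also reveal a second
transition. Let $1<\beta<1/\alpha$, $a\ne0$, $b_n=n^\gamma$, and
\[
\gamma^*=\frac{1-\alpha}{\alpha(1-\alpha\beta)}>\frac1\alpha .
\]
The limit is an $\alpha$-stable L\'evy motion for $1/\alpha<\gamma<\gamma^*$, a
random line for $\gamma>\gamma^*$, and a sum of the two for $\gamma=\gamma^*$.
\end{remark}

The remaining filters have strongly negative memory. For them the limit is
formed by independent variables attached to the two ends of the sum.

\begin{teo}\label{thm4}
Assume (\ref{filter}) and \Mn\ with $\beta\ge3/2$, and put $p=1/(\beta-1)$. In
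each of the following cases $Z_n(t)\cto W_0-W_t$, where $W_t$, $0\le t\le1$, are
independent copies of a variable $W$.

(i) $\beta=3/2$ and the tapering is hard. Here
$A_n=2\big(c_2b_n^{2-\alpha}\ln(n/m_n)\big)^{1/2}$ and $W$ is standard normal.

(ii) $3/2<\beta<1+1/\alpha$ and the tapering is hard. Here
$A_n=p\,c_p^{1/p}b_n^{1-\alpha/p}$ and $W=U_p$.

(iii) $\beta=1+1/\alpha$ and $b_n\to\infty$ is arbitrary. Here
$A_n=\alpha\big(\ln\min(m_n,n)\big)^{1/\alpha}$ and $W=U_\alpha$.

(iv) $\beta>1+1/\alpha$ and $b_n\to\infty$ is arbitrary. Here $A_n=1$,
$\kappa_n=0$, and $W=-\sum_{i\ge0}G(i)\eta_i$, where $\eta_i$ are independent
copies of $\theta$ if $\alpha\le1$, and of $\theta-E\theta$ if $\alpha>1$.
\end{teo}

Theorems \ref{thm1}--\ref{thm4} hold along subsequences, with the same proofs.
Every subsequence has a further one along which $n/m_n$ converges in
$[0,\infty]$ and, where relevant, $Q_n/(Q_n+R_n)$ converges in $[0,1]$. The
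four theorems therefore cover every $\alpha\in(0,2)$, every filter
(\ref{filter}) and every sequence $b_n\to\infty$.

\begin{prop}\label{centering}
Let $Y$ be the limit in Theorem \ref{thm2}, \ref{thm3} or \ref{thm4}(i)--(iii).

(a) With $w_j=d_j([nt])/A_n$ and a function $\kappa$ that does not depend on
$n$, one can take
\[
\kappa_n(t)=\kappa(t)+\sum_jE\big[w_j\zeta(b_n)-\tau(w_j\zeta(b_n))\big].
\]

(b) If $\alpha>1$ or $\beta<1$, then $Y(t)$ is integrable and $Z_n\fdd Y-EY$. In
Theorems \ref{thm2} and \ref{thm4}(i),(ii) the same is true for every $\alpha$,
provided that $\beta<2$ or \Mz\ holds.

(c) In Theorem \ref{thm3}(i) with $\alpha<1$ we have
$Z_n(t)+a[nt]A_n^{-1}E\zeta(b_n)\fdd\int g_t\,dL$, where $L$ is the two-sided
driftless subordinator with L\'evy measure $\pi_\alpha$.
\end{prop}

In (c) the added term vanishes in the case \Mn. In the case \Mz\ it has order
$(m_n/n)^{1/\alpha-1}\to\infty$ for $t>0$, so the corresponding statement of
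\cite{P1} has to be read with uncentered innovations.

The last theorem concerns weak convergence in $D[0,1]$ with the $J_1$ topology.

\begin{teo}\label{thm5}
Assume (\ref{filter}), and let $A_n$ be as in Theorems \ref{thm1}--\ref{thm3}.

(i) In the case \Mp\ with hard, intermediate or soft tapering, and in the case
\Mz\ with hard tapering, $Z_n$ converges in $D[0,1]$ to a continuous version of
its centered finite-dimensional limit.

(ii) In the case \Mn\ with $\beta<3/2$ and hard tapering, $Z_n$ converges in
$D[0,1]$ to $B_{3/2-\beta}$ if and only if
\begin{equation}\label{nojump}
n\PP\{\zeta(b_n)>\eps A_n\}\to0\qquad\text{for every }\eps>0 .
\end{equation}
This means $b_n^\alpha=o(n^{3-2\beta})$ for the taper (\ref{TP}), and
$b_n^\alpha\ln^2n=o(n^{3-2\beta})$ for the taper (\ref{KS}).
\end{teo}

\begin{remark}\label{rem4}
The restriction $\gamma<(3-2\beta)/\alpha$ in the Gaussian theorem of \cite{P1}
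is thus exactly the condition for functional convergence. For
$(3-2\beta)/\alpha\le\gamma<1/\alpha$ the finite-dimensional distributions
converge, but the processes are not tight. In \cite[Remark 3]{P5} it is
suggested, for truncated filters, that tightness under hard tapering follows
from the asymptotics of the variances. For the filters considered here it does
not. We do not treat functional convergence outside the cases of Theorem
\ref{thm5}.
\end{remark}

\begin{remark}\label{rem5}
Several of our tools are known. Passing from weights to limit kernels by
dominated convergence is the method of \cite{Astrauskas,KM,P5}. The averaging
of weights in the proof of Theorem \ref{thm1} is in the spirit of \cite{PU}.
Proposition \ref{replace} is a form of the classical approximation by
accompanying laws, and the identity (\ref{lepage}) is the one behind LePage
series \cite{ST}. There are also analogues in continuous time. Small and large
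scale limits of a fixed L\'evy-driven fractional process are studied in
\cite{BCI,HK,PT}, and the random line of Theorem \ref{thm3} corresponds to the
fractional L\'evy processes of finite variation in \cite{BLS}.
\end{remark}

\section{Proofs}

We write $b,m,\zeta,\zeta_j,\xi_j$ for
$b_n,m_n,\zeta(b_n),\zeta_j^{(n)},\xi_j^{(n)}$, and
$V_N=\sum_{k=1}^NX_k^{(n)}=\sum_jd_j(N)\xi_j$. Inequalities are meant for large
$n$, and constants $C$ do not depend on $n$, $N$ or summation indices. Put
\[
\varphi_p(x)=\min(x^p,x^2),\qquad x\ge0,\quad 0<p<2 .
\]
By (T1), (T3) and dominated convergence,
\begin{equation}\label{mom}
E\zeta^r\sim c_r\,b^r/m\qquad(r>\alpha).
\end{equation}
For every $K$ we have $E\zeta\le K+(\PP\{\zeta>K\}E\zeta^2)^{1/2}$. Since
$b^2/m\to\infty$, it follows that $(E\zeta)^2=o(b^2/m)$ and
$E\xi_0^2\sim c_2b^2/m$. Next,
$E\min(1,x^2\zeta^2)=\int_0^12y\PP\{x\zeta>y\}\,dy\le Cx^\alpha$ by (T1).
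Together with (\ref{mom}) this gives
\begin{equation}\label{gauge}
mE\min(1,x^2\zeta^2)\le C\varphi_\alpha(bx),\qquad x\ge0 .
\end{equation}

Fix $0=t_0<t_1<\dots<t_h\le1$, and fix $u\in\bbr^h$ in (\ref{Psi}). Put
$n_l=[nt_l]$ and
\[
\bt=(t_l)_{l=1}^h,\qquad g=(g_{t_l})_{l=1}^h,\qquad
\bd_j=(d_j(n_l))_{l=1}^h,\qquad f_n(s)=\bd_{\lceil ns\rceil}/\rho_n .
\]
Let $\be_0=(1,\dots,1)$, and for $1\le l\le h$ let $-\be_l$ be the $l$-th unit
vector. Then
\begin{equation}\label{dG}
\bd_j=-\sum_{l=0}^hG(n_l-j)\,\be_l .
\end{equation}
Define $\bar g(s)=|s|^{-\beta}$ for $s\le-1$ and $\bar g(s)=0$ for $s>1$. On
$(-1,1]$ let $\bar g=1$ in the cases \Mp\ and \Mz, and
$\bar g(s)=\sum_{l=0}^h|t_l-s|^{1-\beta}$ in the case \Mn.

\begin{prop}\label{weights}
Assume (\ref{filter}).

(a) $f_n\to g$ and $|f_n|\le C\bar g$ almost everywhere.

(b) For $i\ge n$ we have $\bd_{-i}=ni^{-\beta}v_{ni}$, where the vectors $v_{ni}$
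are bounded and $v_{ni}\to\bt$ as $n\to\infty$, $i/n\to\infty$.

(c) Let \Mn\ hold, $p=1/(\beta-1)$, and $\delta=\frac13\min_l(t_l-t_{l-1})$.
The blocks $J_l=\{n_l+1-i:1\le i\le\delta n\}$, $0\le l\le h$, are disjoint. On
$J_l$ we have
\[
\bd_{n_l+1-i}=p\,i^{-1/p}v^l_{ni},
\]
where the vectors $v_{ni}^l$ are bounded and $v^l_{ni}\to\be_l$ as $i\to\infty$,
$i/n\to0$. On the complement $J_*$ of the blocks,
$\sum_{j\in J_*}|\bd_j|^r\le Cn^{1+r(1-\beta)}$ for each $r>1/\beta$.
\end{prop}

\begin{proof}
Part (b) follows from $d_{-i}(N)=a_{i+1}+\dots+a_{i+N}$. It gives the bound in
(a) for $s\le-1$, because $n^{1-\beta}\le\rho_n$. In the cases \Mp\ and \Mn\ we
have $G(i)\sim i^{1-\beta}/(1-\beta)$; in the latter this comes from
$G(i)=-\sum_{j>i}a_j$. In the case \Mz\ we have $G(i)\to a$ or $G(i)\sim\ln i$.
With (\ref{dG}) this proves $f_n(s)\to g(s)$ for $s\notin\{t_0,\dots,t_h\}$. It
also proves the bound on $(-1,1]$ in the cases \Mp\ and \Mz. In the case \Mn\
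use $|G(i)|\le C(1+|i|)^{1-\beta}$ and
$1+|n_l-\lceil ns\rceil|\ge n|t_l-s|/2$.

For (c), observe that if $j\notin J_l$, then $n_l-j<0$ or $n_l-j>\delta n-1$,
so that $|G(n_l-j)|\le Cn^{-1/p}$. By (\ref{dG}), on $J_l$ we get
$\bd_{n_l+1-i}=-G(i-1)\be_l+O(n^{-1/p})$, and $-G(i-1)\sim p\,i^{-1/p}$. On $J_*$
we get $|\bd_j|\le Cn^{1-\beta}$. We use this for $-n<j\le n$, part (b) for
$j\le-n$, and $\bd_j=0$ for $j>n$.
\end{proof}

The next proposition reduces Theorems \ref{thm2}, \ref{thm3} and
\ref{thm4}(i)--(iii) to the computation of a non-random sum. For a family
$w=(w_j)$ of vectors in $\bbr^h$, which may depend on $n$, put
\[
\Gamma(w)=\frac1m\sum_j\Psi_\nu(bw_j),\qquad
\Delta_p(w)=\frac1m\sum_j\varphi_p(b|w_j|).
\]

\begin{prop}\label{replace}
(a) $\Psi_\nu$ is continuous and $|\Psi_\nu(v)|\le C\varphi_\alpha(|v|)$. In
particular, $|\Gamma(w)|\le C\Delta_\alpha(w)$. If $v_n\to v$ and $y_n>0$, then
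\begin{align}
y_n^{-2}\Psi_\nu(y_nv_n)&\to-c_2\langle u,v\rangle^2/2
&&\text{if } y_n\to0,\label{small}\\
y_n^{-\alpha}\Psi_\nu(y_nv_n)&\to\Psi_{\pi_\alpha}(v)
&&\text{if } y_n\to\infty.\label{large}
\end{align}

(b) If $\sup_j|w_j|\to0$ and $\Delta_\alpha(w)$ is bounded, then
$T_n=\sum_j\big(w_j\zeta_j-E\tau(w_j\zeta)\big)$ satisfies
\[
Ee^{\ii\langle u,T_n\rangle}=\exp\{\Gamma(w)+o(1)\}.
\]
\end{prop}

\begin{proof}
The function $F$ is continuous, $|F(y)|\le C\min(1,|y|^2)$, and
$F(y)=-\langle u,y\rangle^2/2+O(|y|^3)$ near $0$. The bound on $\Psi_\nu$
follows from the tail bound for $\nu$ in the same way as (\ref{gauge}).

Let $\mu_n$ be the restriction of $m\PP\{\zeta/b\in\cdot\}$ to $(0,\infty)$. We
prove the limit relations for both sequences $\omega_n=\nu$ and
$\omega_n=\mu_n$. In both cases the tails of $\omega_n$ are bounded by
$Cx^{-\alpha}e^{-x}$ and converge almost everywhere to the tail of $\nu$. Hence
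the finite measures $x^2\omega_n(dx)$ converge weakly on $(0,\infty)$ to
$x^2\nu(dx)$. The functions $x^{-2}F(xv_n)$ and, for $y_n\to0$,
$(xy_n)^{-2}F(xy_nv_n)$ are uniformly bounded and converge uniformly on compact
subsets of $(0,\infty)$. This proves $\Psi_{\omega_n}(v_n)\to\Psi_\nu(v)$, and
(\ref{small}) for $\Psi_{\omega_n}$.

Now let $y_n\to\infty$, and assume $y_n/b\to0$ if $\omega_n=\mu_n$. Let
$\omega_n'$ be the measure with tail $y_n^{-\alpha}\omega_n((x/y_n,\infty))$.
This tail is at most $Cx^{-\alpha}$. It tends to $x^{-\alpha}$, by (T2) or by
the behavior of $\nu$ at $0$. So $\min(1,x^2)\omega_n'(dx)$ converges weakly to
$\min(1,x^2)\pi_\alpha(dx)$. Integrating $F(xv_n)/\min(1,x^2)$, we get
(\ref{large}) for $\Psi_{\omega_n}$. Part (a) is proved.

In (b) we have $\sum_j|w_j|^2<\infty$, so the series $T_n$ converges almost
surely. Discard zero weights and put
\[
\delta_j=m^{-1}\varphi_\alpha(b|w_j|),\qquad
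\psi_j=EF(w_j\zeta)=m^{-1}\Psi_{\mu_n}(bw_j),\qquad
z_j=\langle u,E\tau(w_j\zeta)\rangle .
\]
Then $|\psi_j|\le C\delta_j\le C|w_j|^\alpha$ by (\ref{gauge}). We claim that,
uniformly in $j$,
\begin{equation}\label{unif}
\psi_j=m^{-1}\Psi_\nu(bw_j)+o(\delta_j),\qquad z_j^2=o(\delta_j).
\end{equation}
Take any indices $j=j(n)$. Pass to a subsequence along which $w_j/|w_j|$
converges and $y_n=b|w_j|$ converges in $[0,\infty]$, and note that
$y_n/b\to0$. By the relations just proved,
$\Psi_{\mu_n}(bw_j)/\varphi_\alpha(y_n)$ and
$\Psi_\nu(bw_j)/\varphi_\alpha(y_n)$ have the same limit. This gives the first
claim. For the second, split the expectation according to whether $\zeta\le K$.
The Cauchy--Schwarz inequality, (T1) and (\ref{gauge}) give
\[
z_j^2\le C\big(E\min(1,|w_j|\zeta)\big)^2\le CK^2|w_j|^2+CK^{-\alpha}\delta_j .
\]
Here $|w_j|^2/\delta_j=\max(|w_j|^{2-\alpha},b^{\alpha-2})\to0$ uniformly, and
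$K$ is arbitrary. So (\ref{unif}) holds.

The $j$-th summand of $T_n$ has characteristic function
$e^{-\ii z_j}(1+\ii z_j+\psi_j)$. Its logarithm is
$\psi_j+O(z_j^2+|\psi_j|^2)=m^{-1}\Psi_\nu(bw_j)+o(\delta_j)$. It remains to sum
over $j$, using $\sum_j\delta_j=\Delta_\alpha(w)$.
\end{proof}

The variables $U_p$ in Theorems \ref{thm3} and \ref{thm4} come from weights
that decay like a power.

\begin{prop}\label{power}
Let $v_{ni}\in\bbr^h$, $i\ge1$, be uniformly bounded. In each of the following
cases $\Delta_\alpha(w)$ is bounded and $\Gamma(w)\to\Psi_{\pi_p}(v)$.

(a) $\alpha<p<2$, $bw_i=(m/(c_pi))^{1/p}v_{ni}$, and
$v_{n,\lceil ms\rceil}\to v$ for every $s>0$.

(b) $p=\alpha$ and $bw_i=(m/(i\Lambda))^{1/\alpha}v_{ni}$, where
$\Lambda=\ln(M/K)\to\infty$ for some sequences $1\le K<M\le m$. Moreover,
$v_{ni}=0$ for $i<K$ and for $M<i\le m$, and $v_{ni}\to v$ uniformly in
$K\Lambda\le i\le M/\Lambda^2$.
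\end{prop}

\begin{proof}
(a) We have $\Gamma(w)=\int_0^\infty\Psi_\nu(bw_{\lceil ms\rceil})\,ds$, and
similarly for $\Delta_\alpha(w)$. Both integrands are bounded in modulus by
$C\varphi_\alpha(s^{-1/p})$, which is integrable because $\alpha<p<2$.
Therefore
\begin{equation}\label{lepage}
\Gamma(w)\to\int_0^\infty\!\!\int_0^\infty
F\big(x(c_ps)^{-1/p}v\big)\,\nu(dx)\,ds=\Psi_{\pi_p}(v).
\end{equation}
The equality holds because the set $\{(x,s):x(c_ps)^{-1/p}>y\}$ has
$\nu(dx)\,ds$-measure $c_p^{-1}\int(x/y)^p\nu(dx)=y^{-p}$.

(b) A term with $i\le m$ contributes at most $C/(i\Lambda)$ to
$\Delta_\alpha(w)$. So the range $K\le i\le M$ contributes $O(1)$, and its parts
$i<K\Lambda$ and $i>M/\Lambda^2$ contribute $O(\Lambda^{-1}\ln\Lambda)$. The
terms with $i>m$ contribute at most
$Cm^{-1}\sum_{i>m}(m/(i\Lambda))^{2/\alpha}\le C\Lambda^{-2/\alpha}$. For
$K\Lambda\le i\le M/\Lambda^2$ we have $m/(i\Lambda)\ge\Lambda$, so
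(\ref{large}) gives, uniformly,
\[
m^{-1}\Psi_\nu(bw_i)=(i\Lambda)^{-1}\big(\Psi_{\pi_\alpha}(v)+o(1)\big).
\]
The sum of $1/i$ over this range is $\Lambda-3\ln\Lambda+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Put $\chi_j=\xi_j/(E\xi_0^2)^{1/2}$ and $x_j=\langle u,\bd_j\rangle/D_n$, so that
$\sum_lu_lZ_n(t_l)=\sum_jx_j\chi_j$. By (\ref{mom}), $E|\chi_0|^3\le Cm^{1/2}$.
Let $\|\cdot\|$ be the $\ell^2$ norm. We have $\|d(N')-d(N)\|=D_{N'-N}$ for
$N'\ge N$, so regular variation and polarization give
$\|x\|^2\to{\rm Var}\sum_lu_lB_H(t_l)$.

Let $K=\lceil(mn)^{1/2}\rceil$ and $\bar x_j=K^{-1}\sum_{k=1}^Kx_{j-k}$. The
identity
\[
d_{j-k}(N)-d_j(N)=d_{j-N}(k)-d_j(k)
\]
gives $\|x-\bar x\|\le C\max_{k\le K}D_k/D_n$. This tends to $0$ by Potter's
bounds, because $K/n\to0$ and $H>0$. So we may replace $x$ by $\bar x$. The
Cauchy--Schwarz inequality gives $\sup_j|\bar x_j|\le K^{-1/2}\|x\|$, whence
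\[
\sum_j|\bar x_j|^3E|\chi_0|^3\le C(m/K)^{1/2}\to0 .
\]
Lyapunov's theorem and the Cram\'er--Wold device finish the proof.
\end{proof}

In Theorems \ref{thm2}, \ref{thm3} and \ref{thm4}(i)--(iii) we apply
Proposition \ref{replace}(b) with $w_j=\bd_j/A_n$. Then
\begin{equation}\label{Tn}
T_n=(Z_n(t_l))_{l=1}^h+\sum_jE\big[w_j\zeta-\tau(w_j\zeta)\big].
\end{equation}
Let us check once that $\sup_j|w_j|\to0$. In the cases \Mp\ and \Mz\ we have
$|\bd_j|\le C\rho_n$ and $A_n\ge\rho_nn^{1/\alpha}/C$. In the case \Mn\ we have
$|\bd_j|\le C$ and $A_n\to\infty$. So each time it is enough to bound
$\Delta_\alpha(w)$ and to find the limit of $\Gamma(w)$.

To identify the limits we use two facts. First, $I_\mu(qf)-qI_\mu(f)$ is a
constant. Second, and as a consequence, $\exp\Psi_{\pi_p}(v)$ is the
characteristic function of $vU_p$ plus a constant vector whose $l$-th
coordinate depends only on $v_l$.

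\begin{proof}[Proof of Theorem \ref{thm2}]
Here $bw_{\lceil ns\rceil}=f_n(s)$, so
\[
\Gamma(w)=\frac nm\int_\bbr\Psi_\nu(f_n(s))\,ds,\qquad
\Delta_\alpha(w)\le C\int_\bbr\varphi_\alpha(\bar g(s))\,ds .
\]
The last integral converges at $-\infty$ because $2\beta>1$. In the case \Mn\
it converges at the points $t_l$ because $\alpha(\beta-1)<1$. By Proposition
\ref{weights}(a) and dominated convergence,
$\Gamma(w)\to\int\Psi_{\lambda\nu}(g(s))\,ds$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Put $y_n=(m/n)^{1/\alpha}\to\infty$ and $q_n=Q_n/A_n$. Then
$bw_{\lceil ns\rceil}=y_nq_nf_n(s)$, and
\begin{equation}\label{soft}
\Gamma(w)=\int_\bbr y_n^{-\alpha}\Psi_\nu\big(y_nq_nf_n(s)\big)\,ds .
\end{equation}
In (i), $q_n=q=1$. In (ii), $q_n\to q=0$, because $Q_n/R_n$ equals
$C(n/m)^{1/\alpha-\beta}$ or $(\ln(m/n))^{-\beta}$. In all three parts the
integrand in (\ref{soft}) tends almost everywhere to $\Psi_{\pi_\alpha}(qg(s))$,
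by (\ref{large}). This integrand and the corresponding one for
$\Delta_\alpha(w)$ are bounded in modulus by $C\bar g^\alpha$. The function
$\bar g^\alpha$ is integrable on $(-1,1]$, and on $\bbr$ if $\alpha\beta>1$.
This proves (i).

Let $\alpha\beta\le1$. The indices $j>-n$ correspond to $s>-1$. Their
contribution to $\Delta_\alpha(w)$ is bounded, and their contribution to
$\Gamma(w)$ tends to $\int_{-1}^1\Psi_{\pi_\alpha}(qg(s))\,ds$. This integral may
be extended to $\bbr$, since $q=0$ in (ii) and $g$ vanishes outside $(0,1]$ in
(iii).

For the indices $j=-i\le-n$ we use Proposition \ref{weights}(b). Put
$p=1/\beta$, $v'_{ni}=(R_n/A_n)v_{ni}$ for $i\ge n$, and $v'_{ni}=0$ for $i<n$.
Then $v'_{ni}\to(1-q)\bt$ as $n\to\infty$, $i/n\to\infty$. For $i\ge n$,
\[
bw_{-i}=\Big(\frac m{c_pi}\Big)^{1/p}v'_{ni}\quad(\alpha\beta<1),\qquad
bw_{-i}=\Big(\frac m{i\ln(m/n)}\Big)^{1/\alpha}v'_{ni}\quad(\alpha\beta=1).
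\]
In the first case Proposition \ref{power}(a) applies, because $m/n\to\infty$.
In the second, Proposition \ref{power}(b) applies with $K=n$ and $M=m$. Thus
$\Delta_\alpha(w)$ is bounded, and
\[
\Gamma(w)\to\int_\bbr\Psi_{\pi_\alpha}(qg(s))\,ds
+\Psi_{\pi_{1/\beta}}\big((1-q)\bt\big).
\]
This proves (ii) and (iii), including the independence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
For (i)--(iii) we use Proposition \ref{weights}(c). With $r=2$ it shows that
$J_*$ contributes at most $Cb^2m^{-1}A_n^{-2}n^{3-2\beta}$ to
$\Delta_\alpha(w)$. This equals $C/\ln(n/m)$ in (i) and $C(m/n)^{2\beta-3}$ in
(ii). In (iii) we take $r=\alpha$ and get the bound $CA_n^{-\alpha}$. So $J_*$
is negligible in all three cases.

Fix $l$, and set $v_{ni}^l=0$ for $i>\delta n$. In (ii) the weights on $J_l$ are
those of Proposition \ref{power}(a) with $v=\be_l$, because $m\to\infty$ and
$m/n\to0$. In (iii) they are those of Proposition \ref{power}(b) with $K=1$,
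$M=\min(m,n)$ and $v=\be_l$. In both cases $\Delta_\alpha(w)$ is bounded and
$\Gamma(w)\to\sum_{l=0}^h\Psi_{\pi_p}(\be_l)$. Since
$\tau(x\be_l)=\tau(x)\be_l$, this limit is the logarithm of the characteristic
function of $\sum_{l=0}^h\be_lW_{t_l}=(W_0-W_{t_l})_{l=1}^h$.

In (i) put $\Lambda=\ln(n/m)$. On $J_l$ we have
$bw_{n_l+1-i}=(m/(c_2i\Lambda))^{1/2}v^l_{ni}$. For $\alpha\le r<2$, the terms
with $i<m$ contribute to $\Delta_r(w)$ at most
\begin{equation}\label{head}
Cm^{-1}\sum_{i<m}(m/(i\Lambda))^{r/2}\le C\Lambda^{-r/2}.
\end{equation}
Each term with $m\le i\le\delta n$ contributes at most $C/(i\Lambda)$. So these
terms give $O(1)$ in total, and those with $i>n/\Lambda$ give
$O(\Lambda^{-1}\ln\Lambda)$. For $m\le i\le n/\Lambda$, (\ref{small}) gives,
uniformly,
\[
m^{-1}\Psi_\nu(bw_{n_l+1-i})
=(i\Lambda)^{-1}\big(-\langle u,\be_l\rangle^2/2+o(1)\big).
\]
The sum of $1/i$ over this range is $\Lambda-\ln\Lambda+O(1)$. Hence
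$\Gamma(w)\to-\frac12\sum_{l=0}^h\langle u,\be_l\rangle^2$, which proves (i).

In (iv) choose $r\in(p,\alpha)$, with $r>1$ if $\alpha>1$. Then
$\sum_i|G(i)|^r<\infty$, and $E\zeta^r\le C$ by (T1). Put $\eta_j^{(n)}=\xi_j$ if
$\alpha>1$ and $\eta^{(n)}_j=\zeta_j$ if $\alpha\le1$, and let
$Y_N=-\sum_{i\ge0}G(i)\eta^{(n)}_{N-i}$. Then $V_N=Y_0-Y_N$; for $\alpha\le1$
the means cancel because $G$ is summable. The part of $Y_N$ with $i>K$ has
$r$-th absolute moment at most $C\sum_{i>K}|G(i)|^r$, and so has the same part
of $W$. This follows from subadditivity if $r<1$, and if $r>1$ from the von
Bahr--Esseen inequality \cite{BE}: for independent centered variables and
$1\le r\le2$,
\begin{equation}\label{vBE}
E\Big|\sum_j\vartheta_j\Big|^r\le2\sum_jE|\vartheta_j|^r .
\end{equation}
The parts of $Y_{n_0},\dots,Y_{n_h}$ with $i\le K$ are independent for large
$n$. By (T3), each converges in distribution to $-\sum_{i\le K}G(i)\eta_i$; for
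$\alpha>1$ we also use $E\zeta\to E\theta$, which holds by uniform
integrability. Letting $K\to\infty$ proves (iv).
\end{proof}

The two remaining proofs need moment bounds.

\begin{prop}\label{moments}
(a) Let $1<r<2$, $r\ne\alpha$, and $r'=\max(r,\alpha)$. For real square
summable weights, $E|\sum_jw_j\xi_j|^r\le C(1+\Delta_{r'}(w))$.

(b) In the case \Mp, for each of the three types of tapering, there are $r>1$
and $\eps>0$ such that
\begin{equation}\label{kolm}
E|V_N|^r\le CA_n^r(N/n)^{1+\eps},\qquad1\le N\le n .
\end{equation}
\end{prop}

\begin{proof}
(a) Split $w_j\zeta_j$ according to whether $|w_j\zeta_j|\le1$, and center both
parts. By (\ref{gauge}), the sum of the small parts has variance at most
$C\Delta_\alpha(w)\le C\Delta_{r'}(w)$. The quantity
$mE|w_j\zeta|^r\ind{\{|w_j\zeta|>1\}}$ is at most $C(b|w_j|)^2$ by (\ref{mom}).
It is also at most $C(b|w_j|)^{r'}$, by (T1) if $r<\alpha$ and by (\ref{mom}) if
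$r>\alpha$. Now apply (\ref{vBE}) to the large parts.

(b) In the case \Mp\ we have $|d_j(N)|\le CN(N+|j|)^{-\beta}$ for all $j$. Hence
$EV_N^2\le CN^{3-2\beta}b^2/m$. For hard and intermediate tapering $A_n^2$ has
order $n^{3-2\beta}b^2/m$, so (\ref{kolm}) holds with $r=2$.

Let the tapering be soft. By (a), $E|V_N|^r\le Cx^r$ whenever $x=x(n,N)$ is such
that
\[
\Sigma=m^{-1}\sum_{i\ge N}\varphi_{r'}\big(bNi^{-\beta}/x\big)
\]
is bounded. If $\alpha\beta>1$, put $H=1-\beta+1/\alpha\in(1/\alpha,1)$, and take
$1/H<r<\alpha$ and $x=N^H=A_n(N/n)^H$. Then
$\Sigma\le N^{\alpha\beta-1}\sum_{i\ge N}i^{-\alpha\beta}\le C$.

If $\alpha\beta<1$, take $\max(1,\alpha)<r<1/\beta$ and
$x=Nbm^{-\beta}=CA_nN/n$. Then
$\Sigma\le\int_0^\infty\varphi_r(s^{-\beta})\,ds<\infty$.

If $\alpha\beta=1$, take $1<r<\alpha$ and $x=N(\ln(m/N))^\beta$, which is at most
$A_n(N/n)(1+\ln(n/N))^\beta$. Then
\[
\Sigma\le\frac1{\ln(m/N)}\sum_{N\le i\le m}\frac1i
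+\frac1m\sum_{i>m}\Big(\frac mi\Big)^{2/\alpha}\le C .
\]
In each case (\ref{kolm}) follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{centering}]
Part (a) is contained in (\ref{Tn}) and the preceding proofs.

For (b) it is enough to bound $E|Z_n(t)|^r$ for some $r>1$. Indeed, $Z_n(t)$ and
$Z_n(t)+\kappa_n(t)$ are then both tight, so $\kappa_n(t)$ is bounded. Uniform
integrability then gives $\kappa_n(t)=E(Z_n(t)+\kappa_n(t))\to EY(t)$.

If $\beta<1$, the bound is (\ref{kolm}). If $\alpha>1$, it follows from
Proposition \ref{moments}(a) with $r<\alpha$, since $\Delta_\alpha(w)$ is
bounded. In the remaining cases $\alpha\le1$. Choose $r\in(1,2)$, with
$r(\beta-1)<1$ in the case \Mn. We have to bound $\Delta_r(w)$. In Theorem
\ref{thm2} it is at most $C\int\varphi_r(\bar g(s))\,ds<\infty$. In Theorem
\ref{thm4}(i),(ii) the estimate for $J_*$ used only the bound by $x^2$, so it
holds for $\varphi_r$ too. In (ii) each block contributes at most
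$C\int_0^\infty\varphi_r(s^{-1/p})\,ds$, which is finite because $r<p<2$. In (i)
the blocks were estimated in (\ref{head}) and the lines after it.

For (c) take $h=1$ and $t_1=t$ to compute the centering. Since
$\sum_jd_j(N)=aN$, the variable in (c) equals
$\sum_jw_j\zeta_j=T_n+\sum_jE\tau(w_j\zeta)$. We have
\[
\sum_jE\tau(w_j\zeta)=\int_\bbr{\rm sign}f_n(s)\int_0^1
n\PP\{|f_n(s)|\zeta>yn^{1/\alpha}\}\,dy\,ds .
\]
By (T1) the inner integrand is at most $C\bar g(s)^\alpha y^{-\alpha}$, which is
integrable. By (T1) and (T2) it tends to $|g_t(s)|^\alpha y^{-\alpha}$. So the
sum tends to $\iint\tau(xg_t(s))\,\pi_\alpha(dx)\,ds$, and this cancels the
compensator in $I_{\pi_\alpha}(g_t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm5}]
The finite-dimensional distributions converge without centering, by Theorem
\ref{thm1} and Proposition \ref{centering}(b). For each $n$ let $V'_N$, $N\ge0$,
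have stationary increments, with $V_0'=0$. Call $V'$ \emph{$C$-tight} if the
processes $V'_{[nt]}/A_n$ are tight in $D[0,1]$ and have only continuous limits.
Sums of $C$-tight sequences are $C$-tight. By the usual estimate of the modulus
of continuity, $V'$ is $C$-tight if, for some $r,\eps>0$,
\begin{equation}\label{tight}
\limsup_n\PP\Big\{\max_{N\le\delta n}|V'_N|>xA_n\Big\}
\le Cx^{-r}\delta^{1+\eps}\qquad(x>0,\ 0<\delta<1).
\end{equation}
Moreover, the moment bound (\ref{kolm}) for $V'$ implies (\ref{tight}), by the
maximal inequality \cite[Theorem 12.2]{Billingsley}. This settles the case \Mp.

In the case \Mz\ write $V=V'+V''$, where $V'$ is built from the coefficients
$a_i$ with $i\le n$ and $V''$ from those with $i>n$. Recall that $A_n^2$ has
order $n\rho_n^2b^2/m$. Minkowski's inequality gives
\[
E(V_N'')^2\le CN^2n^{1-2\beta}b^2/m\le CA_n^2(N/n)^2 .
\]
Since $\sum_{i\le n}|a_i|\le C\rho_n$, the inequalities of Minkowski and Doob
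and (\ref{mom}) give
\[
E\max_{N\le\delta n}|V_N'|^4\le C\rho_n^4E\Big(\sum_{1\le j\le\delta n}\xi_j\Big)^4
\le C\rho_n^4b^4\Big(\frac{\delta n}m+\frac{\delta^2n^2}{m^2}\Big)
\le C\delta^2A_n^4
\]
as soon as $\delta n\ge m$. Both parts are $C$-tight, and (i) is proved.

We turn to (ii). Put $H=3/2-\beta\in(0,1/2)$. Then $A_n^2$ has order
$n^{2H}b^2/m$, and in particular $A_n\ge n^H$.

\emph{Sufficiency.} Assume (\ref{nojump}). By (T2) there is $y>0$ such that
$n\PP\{\zeta>yb\}\ge n/m\to\infty$. So (\ref{nojump}) forces
\begin{equation}\label{bA}
b=o(A_n).
\end{equation}
Take $K=\lceil n^\sigma\rceil$ with $0<\sigma<\alpha H/(1+2\alpha)$, and let
$G''(i)=G(i)\ind{\{i\ge K\}}$. Then $V_N=Y_N-Y_0+V_N''$, where now
\[
Y_N=\sum_{0\le i<K}G(i)\zeta_{N-i},\qquad
V_N''=\sum_i\big(G''(i+N)-G''(i)\big)\xi_{-i},
\]
and $V''$ has stationary increments. Treating $i\ge K$ and $i<K$ separately, we
get
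\[
\sum_i\big(G''(i+N)-G''(i)\big)^2\le D_N^2+\sum_{K\le i<K+N}G(i)^2\le CN^{2H}.
\]
Choose $r\ge2/H$ so large that
$\sum_i|G''(i)|^r\le CK^{1-r(\beta-1)}\le Cn^{-2}$. Rosenthal's inequality,
(\ref{mom}) and (\ref{bA}) give, for $1\le N\le n$,
\[
E|V_N''|^r\le C\big(N^{2H}b^2/m\big)^{r/2}+Cn^{-2}b^r/m\le CA_n^r(N/n)^2 .
\]
So $V''$ is $C$-tight.

Call $\zeta_j$ large if $\zeta_j>A_n/K^2$. By (T1), the probability that one of
the windows $\{N-K+1,\dots,N\}$, $0\le N\le n$, contains at least $M$ large
variables is at most $(n+1)(CK^{1+2\alpha}n^{-\alpha H})^M$. This tends to $0$
for a suitable fixed $M$. Outside this event, since $G$ is bounded,
\[
\max_{0\le N\le n}|Y_N|\le CA_n/K+CM\max_{|j|\le n}\zeta_j .
\]
By (\ref{nojump}) the right-hand side is $o(A_n)$ in probability. Hence $V$ is
$C$-tight.

\emph{Necessity.} If $Z_n$ converges in $D[0,1]$ to a continuous process, its
largest jump $A_n^{-1}\max_{1\le k\le n}|X_k^{(n)}|$ tends to $0$ in
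probability. The same is then true for
$\tilde X_k=\sum_ja_{k-j}(\zeta_j-\zeta_j')$, where $\{\zeta_j'\}$ is an
independent copy of $\{\zeta_j\}$. The vector $(\tilde X_k)_{k=1}^n$ is a sum of
independent symmetric vectors, indexed by $j$. Fix $i$ with $a_i\ne0$. L\'evy's
inequality for the largest summand \cite[Proposition 2.3]{LT}, in the maximum
norm, gives
\[
\PP\Big\{|a_i|\max_{1\le j\le n-i}|\zeta_j-\zeta_j'|>x\Big\}
\le2\PP\Big\{\max_{1\le k\le n}|\tilde X_k|>x\Big\}.
\]
Therefore $n\PP\{|\zeta_1-\zeta_1'|>\eps A_n\}\to0$ for every $\eps>0$. The last
probability is at least $\PP\{\zeta>2\eps A_n\}\PP\{\zeta\le\eps A_n\}$, and the
second factor tends to $1$ by (T1). This proves (\ref{nojump}).

\emph{The two tapers.} Put $y_n=A_n/b$, so that $y_n^2$ has order $n^{2H}/m$.
By (\ref{bA}), the condition $y_n\to\infty$ is necessary for (\ref{nojump}).
For the taper (\ref{TP}) it is also sufficient, since then
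$n\PP\{\zeta>\eps A_n\}\le ne^{-\eps A_n/2}\to0$. For the taper (\ref{KS}),
$n\PP\{\zeta>\eps A_n\}$ has order $n^{1-2H}y_n^{2-\alpha}e^{-\eps y_n}$. Given
$y_n\to\infty$, this tends to $0$ for every $\eps>0$ if and only if
$y_n/\ln n\to\infty$.
\end{proof}

\end{document}
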